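\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Finite-Step Guarantee for Discrete Model-Based Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete Model-Based Diffusion (Discrete MBD) searches a finite solution space by repeatedly replacing its current solution with the best of a fresh set of samples. Lee, Vielmetti, Wang, and Panagou showed that it returns a global minimizer with probability at least the product of an exploration factor and a retention factor. Because a minimizer can be found, lost, and found again, their proof sets up a recursion for the success probability, weakens it to a monotone one, and solves it by backward induction. We prove the same bound, with the same hypotheses and constants, without the recursion. A run can lose a minimizer only if it has visited one. A single union bound over the steps therefore carries the probability of a visit as a factor, and this gives the product directly.
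\end{abstract}

\section{Introduction}
\label{sec:intro}

A randomized optimizer that returns its last iterate has two jobs: it must reach a minimizer, and it must still hold one when it stops. The second job needs attention whenever the current solution is left out of the pool from which its successor is chosen.

Discrete Model-Based Diffusion (Discrete MBD), introduced by Lee et al.~\cite{lee2026discrete} for combinatorial problems such as multi-robot task allocation, is an optimizer of this kind. It combines the training-free approach of Model-Based Diffusion~\cite{pan2024model} with categorical diffusion~\cite{hoogeboom2021argmax,austin2021structured}. Its main guarantee~\cite[Theorem~1]{lee2026discrete} bounds the probability of an optimal output from below by a product $(1-u)\max\{0,1-v\}$, where $u$ and $v$ are explicit error terms, one for each job.

Both jobs have a long history in evolutionary computation. Rudolph~\cite{rudolph1994convergence,rudolph1998finite} distinguished visiting an optimum from converging to it, and proved convergence for algorithms that can sample every point and always keep their best solution. Discrete MBD need not keep its best solution. J\"agersk\"upper and Storch~\cite{jagerskupper2007plus} showed that an algorithm that discards its parent behaves almost like one that keeps it when the offspring are numerous enough to include a copy of the parent; see also~\cite[Sec.~2.1.2]{doerr2020comma}. However, simply subtracting the probability that a copy is ever missing gives only $1-u-v$ here. The proof in~\cite[Sec.~VII]{lee2026discrete}, the only earlier proof we know of, does obtain the product, but it has to track the success probability through every step of the run.

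We show that the product needs no such tracking. This note offers the following:
\begin{itemize}
\item We replace the recursion of~\cite{lee2026discrete}, its monotone relaxation, and the induction that solves it by the single union bound~\eqref{eq:stay}.
\item We obtain a self-contained proof of the full theorem, made of one lemma and two short steps, in which the two factors are bounded separately.
\end{itemize}
The one-step estimates in the proof are due to Lee et al.\ and are derived again here from the definitions. Our contribution is the passage from one step to the whole run.

\section{Preliminaries}

Let $N,K,M$ be positive integers. A solution is a vector $\xbf=(x_1,\dots,x_N)$ in $\Xcal:=\{0,\dots,K-1\}^N$, which is equivalent to the one-hot matrix used in~\cite{lee2026discrete}. We write $Q(j,k)$ for an entry of a $K\times K$ matrix $Q$, $\mathbf 1$ for the all-ones column vector of length $K$, and $[t]_+:=\max\{0,t\}$.

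\subsection{Sampling-Based Optimization}

Fix a cost $J:\Xcal\to\mathbb R$ and a nonempty feasible set $\Ccal\subseteq\Xcal$, and let $\Xcal^\star$ be the set of minimizers of $J$ on $\Ccal$. For a temperature $\lambda>0$, samples are scored by
\begin{equation}
p_0(\xbf)\propto \mathbb I\{\xbf\in\Ccal\}\exp\big(-J(\xbf)/\lambda\big).
\end{equation}
We only use the fact that the maximizers of $p_0$ on $\Xcal$ are exactly the elements of $\Xcal^\star$.

\subsection{Discrete Denoising Diffusion}

The next assumption restates~\cite[Assumption~1]{lee2026discrete}.

\begin{assumption}\label{assum:schedule}
The schedule $a:[0,1]\to(0,1]$ is $L$-Lipschitz and nonincreasing, and $a(\tau)=1$ exactly when $\tau=0$. With $\bar\alpha_i:=a(i/M)$ and $\beta_i:=1-\bar\alpha_i/\bar\alpha_{i-1}$, the transition matrix of step $i\in\{1,\dots,M\}$ is
\begin{equation}\label{eq:Q}
Q_i=(1-\beta_i)I+\tfrac{\beta_i}{K}\mathbf 1\mathbf 1^\top.
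\end{equation}
\end{assumption}

\textbf{Forward process:} The matrices $Q_1,Q_2,\dots$ act on each coordinate independently. In terms of the noise level $\eps_i:=1-\bar\alpha_i$, which is positive for $i\ge1$, the first $i$ steps compose to the symmetric stochastic matrix
\begin{equation}\label{eq:Qbar}
\Qbar_i:=Q_1\cdots Q_i=(1-\eps_i)I+\tfrac{\eps_i}{K}\mathbf 1\mathbf 1^\top,
\end{equation}
with $\Qbar_0=I$. Every entry of $\Qbar_i$ is at least $\eps_i/K$.

\textbf{Reverse process:} If the forward process is at $\zbf$ at time $0$ and at $\xbf$ at time $i$, then its state at time $i-1$ has the law~\cite{austin2021structured}
\begin{equation}\label{eq:posterior}
q_i(\ybf\mid\xbf,\zbf)=\prod_{r=1}^N
\frac{\Qbar_{i-1}(z_r,y_r)\,Q_i(y_r,x_r)}{\Qbar_i(z_r,x_r)}.
\end{equation}
Since $\Qbar_i=\Qbar_{i-1}Q_i$, the $r$-th factor is a probability distribution in $y_r$.

\section{Discrete Model-Based Diffusion}

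\subsection{The Algorithm}

We recall~\cite[Algorithm~1]{lee2026discrete}. The initial solution $\xbf^{(M)}$ is uniform on $\Xcal$. For $i=M,\dots,1$, step $i$ starts from $\xbf=\xbf^{(i)}$ and has three parts.

\emph{(a) Sample.} Draw a first batch $\zbf^1,\dots,\zbf^{S_1}$ independently from $\phi_i(\zbf):=\prod_{r=1}^N\Qbar_i(x_r,z_r)$.

\emph{(b) Approximate.} Form $\hat p_i:=\sum_{s=1}^{S_1}w_s\,q_i(\cdot\mid\xbf,\zbf^s)$, with weights $w_s\propto p_0(\zbf^s)$ that sum to one.

\emph{(c) Select.} Draw a second batch of $S_2$ samples independently from $\hat p_i$. Let $\xbf^{(i-1)}$ be any sample that maximizes $p_0$ over the two batches.

The output is $\xbf^{(0)}$.

\begin{remark}
If the whole first batch is infeasible, the weights in~\cite{lee2026discrete} take the form $0/0$. In that case we allow any nonnegative weights that sum to one. The proof never uses their values.
\end{remark}

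\subsection{Theoretical Analysis}

We prove the guarantee of Lee et al.\ as they state it.

\begin{theorem}[{\cite[Theorem~1]{lee2026discrete}}]\label{thm:main}
Suppose that Assumption~\ref{assum:schedule} holds, that $\Ccal$ is nonempty, and that $S_1\ge S_2\ge1$. Put
\[
\gamma_N:=\int_0^1(1-a(\tau))^N\,d\tau,\qquad \rho:=\frac{N^2L}{a(1)}.
\]
For all integers $M\ge1$ and all $\lambda>0$,
\begin{multline}\label{eq:bound}
\Pr\big(\xbf^{(0)}\in\Xcal^\star\big)\\
\ge\left(1-\Big(1-\frac{\gamma_N}{K^N}\Big)^{S_1M}\right)
\left[1-\frac{\rho^{S_2}}{M^{S_2-1}}\right]_+ .
\end{multline}
\end{theorem}
\begin{proof}
See Section~\ref{sec:appendix}.
\end{proof}

\textbf{Origin of the product:} Let $u:=(1-\gamma_N/K^N)^{S_1M}$ and $v:=\rho^{S_2}/M^{S_2-1}$, and let $H$ be the event that some iterate is optimal. The proof shows that $\Pr(H)\ge1-u$, and that a step started in $\Xcal^\star$ leaves $\Xcal^\star$ with probability at most $v/M$. A step can start in $\Xcal^\star$ only if $H$ occurs. The $M$ possible exits thus cost at most $v\Pr(H)$ in total, rather than $v$, which leaves $(1-v)\Pr(H)$. In particular, the second factor in~\eqref{eq:bound} is a lower bound on $\Pr(\xbf^{(0)}\in\Xcal^\star\mid H)$. Lee et al.\ interpret the two factors in these terms when discussing their theorem, although their proof takes a different route.

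\textbf{Comparison with the original proof:} Write $p_i^\star:=\Pr(\xbf^{(i)}\in\Xcal^\star)$. The argument in~\cite{lee2026discrete} splits into cases according to whether $\xbf^{(i)}$ is optimal, and arrives at $p_{i-1}^\star\ge(1-b_i)(1-p_i^\star)+(1-\ell)p_i^\star$ for one-step error bounds $b_i$ and $\ell$. It then weakens the right-hand side to make it nondecreasing in $p_i^\star$, verifies a closed-form bound by backward induction, and linearizes $(1-\ell)^M$ by Bernoulli's inequality. All of these stages are replaced by~\eqref{eq:stay}. Within a step, a union bound over coordinates replaces a geometric sum and another use of Bernoulli's inequality. We keep from~\cite{lee2026discrete} the coordinate estimates, the cancellation of $\eps_i$ in~\eqref{eq:cancel}, and the averaging in~\eqref{eq:reach}, which is done there with logarithms and Jensen's inequality.

\textbf{Effect of the number of steps:} We have $\gamma_N>0$ because $a(\tau)<1$ for $\tau>0$. Hence, for a fixed schedule and fixed $S_1\ge S_2\ge2$, both factors in~\eqref{eq:bound} tend to one as $M\to\infty$.

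\section{Conclusions}

The finite-step guarantee for Discrete MBD rests on two facts about a single step: every solution has some chance of being sampled, and the current solution is likely to be sampled again. One union bound over the exits from $\Xcal^\star$ joins them into the product~\eqref{eq:bound}. The argument applies unchanged to any initial solution, any mixture weights, and any tie-breaking rule. It uses no structure in the cost $J$, and it leaves the exponential dependence of the bound on $N$ as it was.

\section{Appendix}
\label{sec:appendix}

We start by bounding the chance that a step fails to resample its current solution.

\begin{lemma}\label{lem:copy}
Assume the hypotheses of Theorem~\ref{thm:main}. Given the run before step $i$, the probability that neither batch of step $i$ contains $\xbf^{(i)}$ is at most $(\rho/M)^{S_2}$.
\end{lemma}
\begin{proof}
Write $\xbf=\xbf^{(i)}$. By~\eqref{eq:Qbar}, coordinate $r$ of a sample from $\phi_i$ differs from $x_r$ with probability at most $\eps_i$. For a sample from $q_i(\cdot\mid\xbf,\zbf)$, by~\eqref{eq:Q}--\eqref{eq:posterior}, this probability is
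\begin{equation}\label{eq:coordinate}
\sum_{k\ne x_r}\Qbar_{i-1}(z_r,k)\,\frac{\beta_i/K}{\Qbar_i(z_r,x_r)}
\le\frac{\beta_i/K}{\eps_i/K}=\frac{\beta_i}{\eps_i}.
\end{equation}
As $\zbf$ is arbitrary, the same bound holds for the mixture $\hat p_i$, whatever the first batch is.

Take a union bound over the $N$ coordinates of each sample, and use only the first $S_2\le S_1$ samples of the first batch. Each batch is i.i.d.\ given what precedes it, so both batches miss $\xbf$ with probability at most
\begin{equation}\label{eq:cancel}
(N\eps_i)^{S_2}\,(N\beta_i/\eps_i)^{S_2}=(N^2\beta_i)^{S_2}.
\end{equation}
Finally, $\beta_i=(\bar\alpha_{i-1}-\bar\alpha_i)/\bar\alpha_{i-1}\le L/(M\,a(1))$ by Assumption~\ref{assum:schedule}, so $N^2\beta_i\le\rho/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_i:=\{\xbf^{(i)}\in\Xcal^\star\}$ and $H:=A_0\cup\dots\cup A_M$. By the selection rule, $A_{i-1}$ occurs whenever step $i$ samples an element of $\Xcal^\star$.

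\textbf{(Step 1: reaching $\Xcal^\star$)} Fix $\xbf^\star\in\Xcal^\star$. Whatever happened before step $i$, we have $\phi_i(\xbf^\star)\ge(\eps_i/K)^N$ by~\eqref{eq:Qbar}. If $H$ fails, then every first batch misses $\xbf^\star$. Therefore
\begin{align}
1-\Pr(H)&\le\prod_{i=1}^M\Big(1-\frac{\eps_i^N}{K^N}\Big)^{S_1}\nonumber\\
&\le\Big(1-\frac1M\sum_{i=1}^M\frac{\eps_i^N}{K^N}\Big)^{S_1M}\nonumber\\
&\le\Big(1-\frac{\gamma_N}{K^N}\Big)^{S_1M}.\label{eq:reach}
\end{align}
The second inequality is AM--GM. The third holds because $\frac1M\sum_i\eps_i^N$ is a right Riemann sum of the nondecreasing function $(1-a)^N$ on $[0,1]$.

\textbf{(Step 2: staying in $\Xcal^\star$)} If $H$ occurs and $A_0$ does not, then some step $i$ leaves $\Xcal^\star$, that is, $A_i\setminus A_{i-1}$ occurs. Such a step cannot have sampled $\xbf^{(i)}$. Since $A_i$ is determined before step $i$, Lemma~\ref{lem:copy} and the inclusions $A_i\subseteq H$ give
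\begin{align}
\Pr(H)-\Pr(A_0)&\le\sum_{i=1}^M\Pr(A_i\setminus A_{i-1})\nonumber\\
&\le\Big(\frac\rho M\Big)^{S_2}\sum_{i=1}^M\Pr(A_i)\nonumber\\
&\le\frac{\rho^{S_2}}{M^{S_2-1}}\,\Pr(H).\label{eq:stay}
\end{align}
As $\Pr(A_0)\ge0$, it follows that $\Pr(A_0)\ge\Pr(H)\,[1-\rho^{S_2}/M^{S_2-1}]_+$. With~\eqref{eq:reach}, this gives~\eqref{eq:bound}.
\end{proof}

\end{document}
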